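# CERTIFIED UNLEARNING AT A FIXED BUDGET: SHARP CONVERSION RATES, TAILS, AND LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent Conversion Theorem shows that a learner generalizes if it has a stable, $(\epsilon,\delta)$-certified unlearner. Its bound vanishes only when $\epsilon$ does. We show that this is unnecessary when the certificate covers a batch of $k$ deletions. If the unlearner is $\Delta$-stable under shared randomness and $\epsilon\ge1$, the worst-case expected generalization gap of the learner is, up to universal constants and truncation at one,
$$\epsilon\Delta+\delta+\frac{\epsilon}{\sqrt{k\min\{k,\ \epsilon+\ln(e/\delta)\}}}+\sqrt{\frac{\epsilon}{n}}.$$
For $k=n$ we determine the rate at every $\epsilon\ge0$. We also prove a tail bound for a single run of the learner. Its special cases include the logarithm-free bound for uniform stability and the transfer theorem for pure differential privacy. Finally, under the original hypotheses, we find the exact bounded-loss and Wasserstein conversion functions and reduce the KL cost from $O(\epsilon)$ to the optimal $O(\epsilon^2)$.

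## 1 INTRODUCTION

Certified unlearning asks that a model obtained by deleting records be indistinguishable from a model retrained without them (Guo et al., 2020). Anonymous (2026) observed that such a certificate also constrains the learner. For losses in $[0,1]$, their Conversion Theorem bounds the learner's averaged stability $\tau$, which equals its absolute expected generalization gap, by
$$\tau\le\Delta_{\rm av}+2C_{\epsilon,\delta},\qquad C_{\epsilon,\delta}=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}.\tag{1}$$
Here $\Delta_{\rm av}$ measures the stability of the unlearner. The theorem has Wasserstein and KL versions as well.

The second term in (1) does not decrease with $n$, and it is at least one when $\epsilon\ge\ln3$. The same paper shows that its Wasserstein analogue is unavoidable within a factor of two. However, (1) uses only single deletions, while that paper's definition of certified unlearning covers every forget set.

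**Question.** How well must a learner generalize if a stable unlearner can delete $k$ of its records at budget $(\epsilon,\delta)$?

The answer is that the cost of the certificate is shared across the batch. It becomes $\epsilon/k$ for pure certificates and roughly $\epsilon/\sqrt{k\ln(1/\delta)}$ for approximate ones, down to a sampling floor. This cannot be proved through uniform stability of the learner, which may remain constant for every $k$. Our proof applies the certificate once to a product statistic of $k$ randomly chosen records.

The paper has four main results.

1. The Amortized Conversion Theorem (Theorem 1) bounds the generalization gap in expectation and with high probability. With a fixed pure budget, $k\ge\sqrt n$ already gives $\tau=O(\Delta+n^{-1/2})$.
2. Theorem 2 gives a lower bound. It matches Theorem 1 for all $n,k,\delta,\Delta$ when $\epsilon\ge1$, and for all $n,\epsilon,\delta,\Delta$ when $k=n$.
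3. Theorem 3 sharpens each of the three routes of the original theorem without adding hypotheses. In particular, it closes the factor-two gap.
4. Corollaries 1 and 2 give a common extension of the privacy and stability tail bounds, and a limit on the deletion capacity of a learner that overfits.

## 2 PRELIMINARIES

Related work is discussed in Appendix A. The theorems are proved in Appendices B–E.

### 2.1 Notations

**Basic notations.** The sample space $\mathcal Z$ and model space $\Theta$ are standard Borel, and $d$ is a measurable pseudometric on $\Theta$. The loss $\ell:\Theta\times\mathcal Z\to[0,1]$ is measurable and satisfies $|\ell(\theta,z)-\ell(\theta',z)|\le d(\theta,\theta')$. For an $L$-Lipschitz loss on a normed space, take $d(\theta,\theta')=L\|\theta-\theta'\|$. Wasserstein distances $\mathcal W_p$ refer to $d$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

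**Datasets and algorithms.** On a dataset $S$ of any size, the learner $\mathcal A$ has output law $P_S$. As in Anonymous (2026), $P_S$ is invariant under permutations of $S$. Write $R$ and $R_S$ for the population and empirical risks. For $S\sim\mathcal P^n$ and $\theta\sim P_S$, put
$$\operatorname{gen}=R(\theta)-R_S(\theta),\qquad \tau=|\mathbb E\operatorname{gen}|.$$
Let $\tau_p$ be the supremum of $\mathcal W_p(P_S,P_{S'})$ over size-$n$ datasets that differ in one record.

Fix $1\le k\le n$. For $\mathcal D\in\mathcal Z^{n+k}$ and a set $F$ of $k$ indices, the unlearner $\mathcal U$ deletes $F$ and returns a model $u_F$ with law $Q_{\mathcal D,F}$. It may access all of $\mathcal D$. Two such forget sets are *adjacent* if $|F\setminus F'|=1$.

### 2.2 Definitions

**Definition 1 (Certificate).** The unlearner is *$(\epsilon,\delta,k)$-certified* if, for all $\mathcal D$, all $F$ of size $k$, and all measurable $O$,
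$$P_{\mathcal D\setminus F}(O)\le e^\epsilon Q_{\mathcal D,F}(O)+\delta,\qquad Q_{\mathcal D,F}(O)\le e^\epsilon P_{\mathcal D\setminus F}(O)+\delta.$$

Throughout, $\epsilon\ge0$ and $\delta\in[0,1/2]$. Definition 1 of Anonymous (2026) implies this property for every $k$.

**Definition 2 (Unlearning stability).**

- For $1\le p<\infty$, $\Delta_p$ is the supremum of $\mathcal W_p(Q_{\mathcal D,F},Q_{\mathcal D,F'})$ over $\mathcal D$ and adjacent $F,F'$.
- $\Delta_\infty$ is any number such that each of these pairs has a coupling at distance at most $\Delta_\infty$ almost surely.
- The unlearner is *$\Delta$-stable under shared randomness* if, for each $\mathcal D$, all the $u_F$ can be coupled so that $d(u_F,u_{F'})\le\Delta$ almost surely for all adjacent $F,F'$.

These parameters may be infinite, and $\Delta_1\le\min\{\Delta_\infty,\Delta\}$. Each measures the effect of exchanging one record, so it need not grow with $k$ (Section 4).

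Theorem 3 also uses the expected-loss and KL parameters of Anonymous (2026). For $k=1$ and $\mathcal D\sim\mathcal P^{n+1}$, $\Delta_{\rm av}$ is the average over $i\ne j$ of $|\mathbb E[\ell(u_{\{i\}},z_j)-\ell(u_{\{j\}},z_j)]|$. For a uniformly random half $F$ of $\mathcal D\sim\mathcal P^{2n}$, put
$$\Delta_{\rm KL}=\mathbb E\,{\rm KL}(Q_{\mathcal D,F}\|Q_{\mathcal D,F^c}),\qquad \tau_{\rm KL}=\mathbb E\,{\rm KL}(P_{\mathcal D\setminus F}\|P_{\mathcal D\setminus F^c}).$$

## 3 CONVERTING CERTIFICATES TO GENERALIZATION

### 3.1 A Batch Shares the Cost of Its Certificate

Define
$$m=k\min\{k,\ \epsilon+\ln(e/\delta)\},$$
so that $m=k^2$ when $\delta=0$.

**Theorem 1 (Amortized Conversion Theorem).** *Let $\mathcal U$ be $(\epsilon,\delta,k)$-certified for $\mathcal A$.*

***(i)*** *For all $\epsilon$ and $\delta$,*
$$\tau\le\Delta_1+2\delta+(e^\epsilon-1)\Big(\frac1{\sqrt k}+\min\{\sqrt{2\Delta_1},\,2\Delta\}\Big).\tag{2}$$

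***(ii)*** *If $\delta\le\epsilon^3$, which is automatic for $\epsilon\ge1$, then*
$$\tau\lesssim(1+\epsilon)\Delta+\delta+\frac{\epsilon}{\sqrt m}+\sqrt{\frac\epsilon n}.\tag{3}$$

***(iii)*** *Let $\beta\in(0,1)$ and $q=\ln(6/\beta)$. With probability at least $1-\beta-4\sqrt\delta$ over the sample and the learner's randomness,*
$$|\operatorname{gen}|\lesssim(\epsilon+q)\Delta+\frac{\epsilon+q}{\sqrt m}+\sqrt{\frac{\epsilon+q}{n}}.\tag{4}$$

*Without shared randomness, (3) and (4) hold with their first terms replaced by $\Delta_\infty+\sqrt{\epsilon\Delta_\infty}$ and $\Delta_\infty+\sqrt{(\epsilon+q)\Delta_\infty}$, respectively.*

Part (i) needs only $\mathcal W_1$ stability. It gives $\tau\to0$ at any fixed $\epsilon$ whenever $k\to\infty$ and $\Delta_1,\delta\to0$. Part (ii) improves the dependence on both $k$ and large $\epsilon$.

### 3.2 The Rate Is Tight

**Theorem 2 (Lower bound).** *For all $1\le k\le n$, $\epsilon,\Delta\ge0$ and $\delta\in[0,1/2]$, there are a learning problem with linear loss, a learner, and an $(\epsilon,\delta,k)$-certified unlearner that is $\Delta$-stable under shared randomness, such that*
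$$\tau\gtrsim\min\Big\{1,\ (1+\epsilon)\Delta+\delta+\frac{\epsilon}{\sqrt m}+\frac{\min\{\epsilon,\sqrt\epsilon\}}{\sqrt n}\Big\}.\tag{5}$$

Since $\tau\le1$, Theorem 1 shows that (5) is the worst-case rate, up to universal constants, in each of these regimes:

| Regime | Matching upper bound |
|---|---|
| $\epsilon\ge1$ | (3) |
| $\delta\le\epsilon^3$ and $m\le\epsilon n$ | (3), since $\sqrt{\epsilon/n}\le\epsilon/\sqrt m$ |
| $k=n$ | (2) for $\epsilon\le1$, and (3) otherwise |

The last row covers certificates that hold for every forget set. In the remaining cases $\epsilon<1$, and (2) is within a factor $O(\sqrt{\min\{k,\ln(e/\delta)\}})$ of (5). We do not determine the exact rate there.

### 3.3 Sharp Conversion under the Original Hypotheses

Put $\omega=1-e^{-\epsilon}(1-2\delta)$. Equivalently, $\omega=(1+e^{-\epsilon})C_{\epsilon,\delta}$.

**Theorem 3 (Sharp form of the three routes).** *No Lipschitz condition is needed in this theorem.*

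***(i)*** *An $(\epsilon,\delta,1)$-certificate gives*
$$\tau\le\min\{1,\ e^{-\epsilon}\Delta_{\rm av}+\omega\}.$$

***(ii)*** *If $\Theta$ has diameter $D<\infty$ and $1\le p<\infty$, the same certificate gives*
$$\tau_p^p\le\min\{D^p,\ e^{-\epsilon}\Delta_p^p+\omega D^p\}.$$

***(iii)*** *An $(\epsilon,0,n)$-certificate gives*
$$\tau_{\rm KL}\le e^\epsilon\Delta_{\rm KL}+(\epsilon+\sinh\epsilon)\sqrt{2\Delta_{\rm KL}}+2\epsilon^2.$$

*The bounds in (i) and (ii) are the exact suprema for all parameter values, even among unlearners certified for every forget set. In (iii), one can have $\Delta_{\rm KL}=0$ and $\tau_{\rm KL}\ge(1-e^{-\epsilon})^2$.*

The corresponding bounds of Anonymous (2026) are (1), $\tau_p\le\Delta_p+2DC_{\epsilon,\delta}^{1/p}$, and $\tau_{\rm KL}\le e^\epsilon\Delta_{\rm KL}+\epsilon(1+\tanh(\epsilon/2))$. Parts (i) and (ii) imply the first two. For $\epsilon\le1$, part (iii) replaces $O(\Delta_{\rm KL}+\epsilon)$ by $O(\Delta_{\rm KL}+\epsilon^2)$.

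The sharpness statements also explain the form of Theorem 1. By (ii), batch certificates do not improve the learner's uniform Wasserstein stability. By (i), they do not improve generalization if only the unlearner's expected losses are stable.

## 4 FROM THE CONVERSION TO CONCRETE GUARANTEES

### 4.1 Anchored Unlearners

An anchored unlearner starts from a checkpoint chosen independently of $F$ and takes $T_u$ projected noisy gradient steps on the retained data. Suppose the steps are full-batch with size $\eta$, the loss is $L$-Lipschitz, and each gradient map is $E$-Lipschitz. Give all runs the same checkpoint and noise. Adjacent retained risks have gradients within $2L/n$, so each step turns a distance $x$ into at most $Ex+2\eta L/n$. This is the recursion of Anonymous (2026), and for every $k$ it allows
$$\Delta=\frac{2\eta L^2}{n}\sum_{j<T_u}E^j.$$

For $E=1$, that paper combines $\Delta=O(T_u/n)$ with the certificate $\epsilon=O(\sqrt{\ln(1/\delta)/T_u})$ and obtains the rate $n^{-1/3}$, up to logarithms. This certificate uses only the diameter to bound the initial distance, so it covers $k=n$. With $\delta=1/n$ and $T_u=\lceil(n\ln n)^{1/3}\rceil$, (2) gives
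$$\tau=O(n^{-2/3}\ln^{1/3}n)$$
from the same two estimates. This illustrates the gain from the conversion alone. We do not claim it is the best rate for that particular algorithm.

### 4.2 Privacy and Stability in One Tail Bound

If $\epsilon=O(1)$, $\delta=0$ and $k\ge\min\{1/\Delta,\sqrt{nq}\}$, then (4) is $O(\Delta q+\sqrt{q/n})$. This is the optimal tail for uniformly stable algorithms (Nguyen-Cung & Nguyen, 2026a;b; Dewasurendra, 2026). Here the learner itself may have uniform stability of constant order. The tail bound is also useful when the budget grows linearly with $k$.

**Corollary 1.** *Suppose that, for each $k\le n$, the learner has a $(k\epsilon_0,0,k)$-certified unlearner that is $\Delta$-stable under shared randomness. With probability at least $1-\beta$,*
$$|\operatorname{gen}|\lesssim\epsilon_0+\Delta q+\sqrt{q/n},\qquad q=\ln(6/\beta).$$

*Proof.* We may assume $q\le n$ and $\Delta\le1$. Use (4) with $k=\lceil\min\{1/\Delta,\sqrt{nq}\}\rceil$. Then $k\Delta\le2$ and $q/k\le\Delta q+\sqrt{q/n}$. Since $k\le2\sqrt{nq}$, also $\sqrt{k\epsilon_0/n}\le\epsilon_0+\sqrt{q/n}$. ∎

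For an $\epsilon_0$-differentially private learner, the unlearner that changes nothing has $\Delta=0$. This recovers the pure-privacy transfer bound. For a deterministic uniformly stable learner, retraining has $\epsilon_0=0$. Taking $d$ to be the supremum distance between losses recovers the logarithm-free stability bound.

## 5 WHEN OVERFITTING LIMITS DELETION CAPACITY

The contrapositive of (1) says nothing about budgets above $\ln 3$. Theorem 1 gives an obstruction at larger budgets too, for any deletion mechanism.

**Corollary 2.** *Let $C$ be the constant in (3). Suppose $\epsilon>0$, $\delta\le\epsilon^3$ and $\tau\ge2C\big((1+\epsilon)\Delta+\delta+\sqrt{\epsilon/n}\big)$. Every $(\epsilon,\delta,k)$-certified unlearner that is $\Delta$-stable under shared randomness satisfies*
$$k\le\max\Big\{\frac{2C\epsilon}{\tau},\ \frac{4C^2\epsilon^2}{\tau^2(\epsilon+\ln(e/\delta))}\Big\}.$$

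*Proof.* Inequality (3) gives $\tau/2\le C\epsilon/\sqrt m$. Substitute the definition of $m$. ∎

Thus, at a fixed budget, a constant generalization gap permits only boundedly many stable certified deletions, however large the sample is.

## 6 CONCLUSION

A certificate need not vanish to imply generalization. It is enough that it cover many deletions and that $\delta$ be small. Under shared-randomness stability, Theorems 1 and 2 determine the expected gap whenever $\epsilon\ge1$ or $k=n$. The exact rate for small $\epsilon$ and intermediate $k$ remains open. We have also not shown that (4) is optimal for small $k$, or that the square-root stability terms are necessary without shared randomness.

## A RELATED WORK AND IMPORTED TECHNIQUES

**(a) Certified unlearning.** The closest work is Anonymous (2026), which introduced the conversion problem and the single-deletion stability notions. Deletion capacity and utility after deletion are studied by Sekhari et al. (2021), Huang & Canonne (2023), and Regehr et al. (2026). Those papers ask what risk a well-designed scheme can attain. Theorem 1 constrains every learner that admits a stable scheme.

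**(b) Uniform stability.** The tail bound of Bousquet & Elisseeff (2002) was improved by Feldman & Vondrák (2018; 2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026a) removed the last factor $\ln n$. Lemma B.1(a) adapts their argument of counting the fixed points of a random map. The shared-randomness second-moment estimate in Appendix C is of the kind proved by Feldman & Vondrák (2018).

Applying the logarithm-free bound to the seed-averaged loss after a single-deletion conversion leaves a term of order $C_{\epsilon,\delta}\,q$. Bound (4) avoids this term and controls an individual run.

**(c) Differential privacy.** Transfer theorems are due to Dwork et al. (2015) and Bassily et al. (2016). Applying group privacy to products of losses appears in Dwork et al. (2015) and Dwork & Feldman (2018). At zero unlearning instability, Theorem 3(i)–(ii) amounts to a two-step group-privacy calculation (Dong et al., 2022). The quadratic KL cost of pure privacy and the composition argument in Appendix D go back to Dwork et al. (2010).

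**(d) Information-theoretic bounds.** We use the supersample of Steinke & Zakynthinou (2020), and random subsets as in Rodríguez-Gálvez et al. (2020) and Harutyunyan et al. (2021). Given a constant information bound on $k$ records, their square-root bounds have order $k^{-1/2}$. Our hypotheses allow the model to reveal the entire sample when $\Delta>0$. Reaching $1/k$, with the right dependence on $\delta$, relies on the truncated product estimate in Lemma B.2.

**(e) Lower-bound constructions.** The last example in Appendix D uses the Poisson representation of Li & El Gamal (2018). Turning a unique extreme feature into a generalization gap is also the idea behind the construction of Dewasurendra (2026).

## B AUXILIARY LEMMAS

### B.1 Reduction to a Block

Draw $Z=(Z_{i,+},Z_{i,-})_{i\le n}$ i.i.d. from $\mathcal P$, and independent uniform signs $s_1,\dots,s_n$. Let $S=(Z_{i,s_i})_i$, $S'=(Z_{i,-s_i})_i$ and $\theta\sim P_S$. Define
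$$f_i(\theta)=\ell(\theta,Z_{i,-})-\ell(\theta,Z_{i,+}),\qquad x_i=s_if_i(\theta),\qquad G=\frac1n\sum_{i=1}^n x_i.$$
Each $f_i$ is $2$-Lipschitz with values in $[-1,1]$. We have $G=R_{S'}(\theta)-R_S(\theta)$, and $S'$ is independent of $(S,\theta)$. Hence $\tau=|\mathbb EG|$. Replacing $\ell$ by $1-\ell$ negates $G$, so it suffices to bound $G$ from above.

Let $B$ be an independent uniform $k$-subset of $[n]$, and condition on $(Z,B,s_{B^c})$. Form $\mathcal D\in\mathcal Z^{n+k}$ from both records of each pair in $B$ and the selected record of each other pair. Let $F(s_B)$ index the $k$ unselected records. Then $\mathcal D\setminus F(s_B)$ is a permutation of $S$, and flipping one sign of $s_B$ gives an adjacent forget set.

Write $\mathbb E_P$ and $\mathbb E_Q$ for expectation over uniform $s_B$, with $\theta$ drawn from $P_S$ and from $Q_{\mathcal D,F(s_B)}$, respectively. Integrating Definition 1 over level sets gives, for $0\le H(s_B,\theta)\le\Lambda$,
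$$\mathbb E_PH\le e^\epsilon\mathbb E_QH+\delta\Lambda,\qquad \mathbb E_QH\le e^\epsilon\mathbb E_PH+\delta\Lambda.\tag{6}$$
All bounds on $\mathbb E_Q$ below are uniform in the conditioning.

### B.2 Products under the Unlearner

**Lemma B.1.** *Let $0<t\le k/2$ and $\lambda=t/k$. Then $\mathbb E_Q\prod_{i\in B}(1+\lambda x_i)\le e^{\psi(t)}$ for either of these choices:*

*(a) $\psi(t)=22\Delta t$, provided $\Delta t\le1/22$;*

*(b) $\psi(t)=\Delta_\infty t(1+2t)$.*

*Proof.* Relabel $B$ as $[k]$ and write $s$ for $s_B$.

(a) Fix the shared randomness and put $a_i(s)=\lambda f_i(u_{F(s)})$. Then $|a_i|\le1/2$, and one sign flip changes $a_i$ by at most $2\lambda\Delta$. Let $V_1,\dots,V_k$ be independent and uniform on $[-1,1]$. Call $s$ *fixed* if $s_i(a_i(s)-V_i)>0$ for all $i$, and let $N$ count the fixed vectors. Then
$$\mathbb EN=2^{-k}\sum_s\prod_i(1+s_ia_i(s)).$$

Given that $s$ is fixed, the $V_i$ are independent and uniform on intervals of length at least $1/2$. Suppose $s'$ differs from $s$ in $j\ge1$ coordinates. For $s'$ to be fixed too, each of those $V_i$ must lie between $a_i(s)$ and $a_i(s')$. This has conditional probability at most $(4\lambda\Delta j)^j$. Using $\binom kj\le(ek/j)^j$,
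$$(\mathbb EN)^2\le\mathbb EN^2\le\mathbb EN\sum_{j\ge0}(4e\Delta t)^j.$$
Since $4e\Delta t\le1/2$, we get $\mathbb EN\le(1-4e\Delta t)^{-1}\le e^{22\Delta t}$. Average over the shared randomness.

(b) Let $M_j=\mathbb E_Q\prod_{i\le j}(1+\lambda x_i)$, with $M_0=1$. Fix all signs except $s_j$, and couple the two outputs $\theta_\pm$ within distance $\Delta_\infty$. Put $\Pi_\pm=\prod_{i<j}(1+\lambda s_if_i(\theta_\pm))$. Then $|\ln(\Pi_+/\Pi_-)|\le4t\Delta_\infty$, so $|\Pi_+-\Pi_-|\le2t\Delta_\infty(\Pi_++\Pi_-)$. Since $f_j$ is $2$-Lipschitz and bounded by one,
$$f_j(\theta_+)\Pi_+-f_j(\theta_-)\Pi_-\le\Delta_\infty(\Pi_++\Pi_-)+|\Pi_+-\Pi_-|\le\Delta_\infty(1+2t)(\Pi_++\Pi_-).$$
Averaging gives $M_j\le(1+\lambda\Delta_\infty(1+2t))M_{j-1}$. Iterate over $j$. ∎

### B.3 Products over a Random Block

**Lemma B.2.** *Fix $x\in[-1,1]^n$ with mean $g$, and fix $a\ge0$ and $0<t\le k/2$. For a uniform $k$-subset $B$, put*
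$$\lambda=\frac tk,\quad r=\frac{t^2}k,\quad Y=e^{-a}\prod_{i\in B}(1+\lambda x_i),\quad w=tg-a,\quad v=tg-\frac{3a}2-\frac{6t^2}n.$$
*Then:*

*(a) $\mathbb E_BY\ge1+v$.*

*(b) $\mathbb E_BY^2\le e^{2w+r}$ and $\mathbb E_BY^2\le e^{12r}(\mathbb E_BY)^2$.*

*(c) $\Pr_B(\ln Y\ge w-2r-1/4)\ge1/2$.*

*(d) For $\Lambda\ge3t$,*
$$\mathbb E_B\min\{Y,\Lambda\}\ge1+v-\min\Big\{4r+5,\ \frac{e^{9r+8}}{4\Lambda}\Big\}.$$

*Proof.* We use the fact that a sum of $j$ entries of $x$ sampled without replacement has variance at most $j$.

(a) Use a random permutation to form $k$ disjoint groups of size $\lfloor n/k\rfloor\ge n/(2k)$. Choosing one index uniformly from each group produces a uniform $B$. Each group mean $g_j$ has expectation $g$ and variance at most $2k/n$. The second derivative of $y\mapsto\ln(1+\lambda y)$ is at least $-4\lambda^2$ on $[-1,1]$. Therefore
$$\mathbb E\ln(1+\lambda g_j)\ge\ln(1+\lambda g)-4\lambda^2k/n.$$
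With $b=a+4t^2/n$, Jensen's inequality gives
$$\mathbb E_BY=e^{-a}\,\mathbb E\prod_{j\le k}(1+\lambda g_j)\ge(1+\lambda g)^ke^{-b}.\tag{7}$$
Now apply $y^k\ge1+k(y-1)$ to the positive number $y=(1+\lambda g)e^{-b/k}\ge1+\lambda g-3b/(2k)$.

(b) Maclaurin's inequality, applied to the numbers $(1+\lambda x_i)^2$, gives
$$\mathbb E_BY^2\le e^{-2a}(1+2\lambda g+\lambda^2)^k\le e^{2w+r}.$$
Also $1+2\lambda g+\lambda^2\le(1+\lambda g)^2(1+4\lambda^2)$. By (7), $\mathbb E_BY^2/(\mathbb E_BY)^2\le e^{4r+8t^2/n}\le e^{12r}$.

(c) Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\ln Y\ge\lambda\sum_{i\in B}x_i-r-a$. The variable $\lambda\sum_{i\in B}x_i$ has mean $tg$ and variance at most $r$. By Cantelli's inequality, it is at least $tg-\sqrt r$ with probability at least $1/2$. Use $\sqrt r\le r+1/4$.

(d) Note that $v\le w\le t$. First suppose $w>4r+4$. By (c),
$$\mathbb E_B\min\{Y,\Lambda\}\ge\tfrac12\min\{e^{w/2+7/4},\,3w\}\ge1+w\ge1+v.$$
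Now suppose $w\le4r+4$. Then $1+v-(4r+5)\le0$, which gives the first alternative in the minimum. The second follows from (a), (b) and
$$\min\{y,\Lambda\}\ge y-\frac{y^2}{4\Lambda}\qquad(y\ge0,\ \Lambda>0).\tag{8}$$
∎

## C PROOF OF THE AMORTIZED CONVERSION THEOREM

**Part (i).** Let $X=k^{-1}\sum_{i\in B}x_i$, so that $\mathbb EX=\mathbb EG$. Applying (6) to the positive and negative parts of $X$ gives
$$\mathbb E_PX\le\mathbb E_QX+(e^\epsilon-1)\mathbb E_Q|X|+2\delta.\tag{9}$$

Suppose $\varphi$ is a bounded $c$-Lipschitz function of $\theta$ that may depend on all signs except $s_i$. Conditioning on those signs gives $|\mathbb E_Q[s_i\varphi]|\le c\Delta_1/2$. Taking $\varphi=f_i$ shows $\mathbb E_QX\le\Delta_1$. Taking the $4$-Lipschitz function $\varphi=f_i\cdot k^{-1}\sum_{j\in B\setminus\{i\}}s_jf_j$ and averaging over $i$ shows
$$\mathbb E_QX^2\le1/k+2\Delta_1.$$

For the bound involving $\Delta$, fix the shared randomness. Let $\bar f_i$ be the average of $f_i(u_{F(s_B)})$ over $s_i$. It differs from $f_i(u_{F(s_B)})$ by at most $\Delta$. For $i\ne j$, write $\bar f_i=A+s_jA'$ and $\bar f_j=\tilde A+s_i\tilde A'$, with coefficients that do not depend on $s_i,s_j$. Stability gives $|A'|,|\tilde A'|\le\Delta$. Thus
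$$\mathbb E[s_is_j\bar f_i\bar f_j]=\mathbb E[A'\tilde A']\le\Delta^2.$$
It follows that $\mathbb E_Q|X|\le\Delta+\sqrt{1/k+\Delta^2}\le k^{-1/2}+2\Delta$. Substituting these estimates into (9) and averaging proves (2).

**A common estimate.** Put $h=\ln(e/\delta)\in[1,\infty]$. Choose $0<t\le\sqrt m/8$ and a valid $\psi(t)$ from Lemma B.1. Then
$$t\le k/8,\qquad r=t^2/k\le(\epsilon+h)/64.$$
For $q'\ge0$, set $a=\epsilon+\psi(t)+q'$. Define $Y,w,v$ as in Lemma B.2, using the random vector $(x_i)$ and $g=G$. Apply (6) and Lemma B.1 conditionally on $(Z,B,s_{B^c})$ and then average. For every $\Lambda>0$, under the learner's law,
$$\mathbb E\min\{Y,\Lambda\}\le e^{-q'}+\delta\Lambda.\tag{10}$$
Under this law, $B$ is independent of $(Z,s,\theta)$. We may therefore bound the left side from below by applying Lemma B.2 conditionally on $(Z,s,\theta)$.

**Part (ii).** The case $\epsilon=0$ follows from (i), so assume $\epsilon>0$. Take $q'=0$. By (10) and Lemma B.2(d), for $\Lambda\ge3t$,
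$$\mathbb Ev\le\delta\Lambda+\min\{4r+5,\ e^{9r+8}/(4\Lambda)\}.$$
Use either $\Lambda=3t$ or $\Lambda=3t+e^{9r/2+4}/(2\sqrt\delta)$, letting $\Lambda\to\infty$ if $\delta=0$. This gives
$$\mathbb Ev\le3t\delta+\min\{4r+5,\ \sqrt\delta\,e^{9r/2+4}\}.$$
The minimum is zero when $\delta=0$. Otherwise it is at most $65\epsilon$:

- If $\epsilon\le h$, then $9r/2\le h/6$, so $\sqrt\delta\,e^{9r/2+4}\le e^{25/6}\delta^{1/3}\le65\epsilon$.
- If $\epsilon>h$, then $\epsilon>1$ and $r\le\epsilon/32$, so $4r+5\le6\epsilon$.

By the definition of $v$,
$$\mathbb EG\le3\delta+\frac{67\epsilon}{t}+\frac{3\psi(t)}{2t}+\frac{6t}{n}.$$
For cases (a) and (b) of Lemma B.1, respectively, choose
$$t=\min\Big\{\frac{\sqrt m}8,\ \frac1{22\Delta},\ \sqrt{\epsilon n}\Big\},\qquad t=\min\Big\{\frac{\sqrt m}8,\ \sqrt{\frac{\epsilon}{\Delta_\infty+1/n}}\Big\}.\tag{11}$$
These choices prove (3) and its $\Delta_\infty$ version.

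**Part (iii).** Take $q'=q$. We claim that
$$\Pr(v\ge0)\le2e^{-q}+2\sqrt\delta.\tag{12}$$

Suppose $\epsilon\le h$, and let $\Lambda=e^{12r}/2$. On $\{v\ge0\}$, Lemma B.2(a) gives $\mu:=\mathbb E_BY\ge1$. By (8) and Lemma B.2(b),
$$\mathbb E_B\min\{Y,\Lambda\}\ge\mathbb E_B\min\{Y/\mu,\Lambda\}\ge1/2.$$
So (10) gives $\Pr(v\ge0)\le2e^{-q}+\delta e^{12r}$. If $\delta>0$, then $r\le h/32$ and $\delta e^{12r}\le e^{3/8}\delta^{5/8}\le2\sqrt\delta$.

Suppose instead $\epsilon>h$. On $\{v\ge0\}$ we have $w\ge a/2\ge2r+1/4$. Lemma B.2(c) gives $\mathbb E_B\min\{Y,1\}\ge1/2$. So (10) gives $\Pr(v\ge0)\le2e^{-q}+2\delta$. This proves (12).

Apply (12) to both $\ell$ and $1-\ell$. Since $S'$ is independent of $\theta$, Hoeffding's inequality gives $|R_{S'}(\theta)-R(\theta)|\le\sqrt{q/(2n)}$ except with probability $2e^{-q}$. Hence, except with probability $6e^{-q}+4\sqrt\delta=\beta+4\sqrt\delta$,
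$$|\operatorname{gen}|\le\frac{3(\epsilon+q+\psi(t))}{2t}+\frac{6t}{n}+\sqrt{\frac q{2n}}.$$
Choose $t$ as in (11), with the explicit $\epsilon$ replaced by $\epsilon+q$ and with $m$ unchanged. This proves (4) and its $\Delta_\infty$ version. ∎

## D PROOF OF THE LOWER BOUND

Let $\mathcal P$ be uniform on $\mathcal Z=[2n]$, and take
$$\Theta=[-1,1]^{2n},\qquad \ell(\theta,z)=\frac{1-\theta_z}2,\qquad d(\theta,\theta')=\frac12\|\theta-\theta'\|_\infty.$$
Let $I=I(S)$ be the set of distinct values in $S$. Suppose that, for each $S$ of size $n$, the mean $\mathbb E[\theta_z\mid S]$ is zero for $z\notin I$ and at least $\mu\ge0$ for $z\in I$. If $N_z$ is the multiplicity of $z$ in $S$, then
$$\mathbb E[\operatorname{gen}\mid S]=\frac12\sum_{z\in I}\mathbb E[\theta_z\mid S]\Big(\frac{N_z}n-\frac1{2n}\Big)\ge\frac\mu4.$$
We construct one such learner for each term of (5). The best of the four proves the theorem. In the first three constructions, the unlearner's output does not depend on $F$, so it is $0$-stable.

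**The term $\delta$.** Output the indicator vector of $I$ with probability $\delta$, and zero otherwise. The unlearner leaves the model unchanged. Any two output laws are within total variation $\delta$, so the certificate holds. Here $\mu=\delta$.

**The term $\epsilon/\sqrt m$.** Let $\mu=\min\{1/2,\epsilon/(4\sqrt m)\}$. Output independent signs with mean $\mu$ on $I$ and mean zero elsewhere. The unlearner again changes nothing.

Deletion changes the laws of at most $k$ coordinates. In either direction, the log-likelihood ratio is a sum of at most $k$ independent terms, each of absolute value at most $2\mu$. If $m=k^2$, the sum is at most $2\mu k\le\epsilon$.

Otherwise $m=k(\epsilon+\ln(e/\delta))$. Under the numerator law, each term has mean at most $\mu^2$, because both KL divergences between a fair sign and a sign of mean $\mu\le1/2$ are at most $\mu^2$. By Hoeffding's inequality, except with probability $\delta$ the sum is at most
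$$k\mu^2+\mu\sqrt{8k\ln(1/\delta)}\le\frac\epsilon{16}+\frac\epsilon{\sqrt2}\le\epsilon.$$
The certificate follows in both cases.

**The sampling term.** Assume $\epsilon>0$, and put $j=\lceil\epsilon\rceil$ and $b=\epsilon/(2j)\le1/2$. Split the sorted set $I$ as evenly as possible into $j$ groups $I_1,\dots,I_j$, allowing empty groups. The learner draws $\theta\in\{\pm1\}^{2n}$ with density
$$\prod_{i\le j}\Big(1+b\operatorname{sign}\sum_{z\in I_i}\theta_z\Big)$$
relative to the uniform law, where $\operatorname{sign}0=0$. This density lies in $[e^{-\epsilon},e^\epsilon]$. An unlearner that outputs uniform signs is therefore certified.

A sum $V$ of $l\ge1$ fair signs satisfies $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge\sqrt{l/3}$. By symmetry, a coordinate in a group of size $l$ has mean $b\,\mathbb E|V|/l$. We may thus take
$$\mu=\frac b{\sqrt{3\lceil n/j\rceil}}\gtrsim\min\Big\{1,\ \frac{\min\{\epsilon,\sqrt\epsilon\}}{\sqrt n}\Big\}.$$

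**The term $(1+\epsilon)\Delta$.** Let $\pi_I$ be the law of independent signs with mean $1/2$ on $I$ and mean zero elsewhere. Replacing one record removes at most one value from $I$ and adds at most one. It therefore changes each $\ln\pi_I(y)$ by at most $\ln3$.

The unlearner's randomness consists of independent unit-rate Poisson processes $(T_{y,j})_{j\ge1}$, one for each $y\in\{\pm1\}^{2n}$. With $I=I(\mathcal D\setminus F)$, assign the point $(y,j)$ the time $T_{y,j}/\pi_I(y)$ and the mark $y$. The combined process has rate one and independent marks of law $\pi_I$. Let $\xi_1<\xi_2$ be its first two times, let $W$ be its first mark, and put $J=\ln(\xi_2/\xi_1)$. The ratio $\xi_1/\xi_2$ is uniform on $(0,1)$. So $J\sim{\rm Exp}(1)$, independently of $W\sim\pi_I$. The unlearner returns
$$u_F=\min\{1,\Delta J/2\}\,W.$$

For adjacent forget sets, every log-time changes by at most $\ln3$. If the same point comes first in both runs, then $W=W'$ and $|J-J'|\le2\ln3$. If different points come first, then $J$ and $J'$ are bounded by the log-time gaps between those two points in the respective runs. Their order reverses, so $J+J'\le2\ln3$. In both cases,
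$$d(u_F,u_{F'})\le\tfrac12\Delta\ln3\le\Delta.$$

The learner returns $\min\{1,\Delta\tilde J/2\}W$, with $W\sim\pi_{I(S)}$ and $\tilde J$ independent. If $\epsilon<1$, let $\tilde J\sim{\rm Exp}(1)$. If $\epsilon\ge1$, let its law be the equal mixture of ${\rm Exp}(1)$ and $\epsilon+{\rm Exp}(1)$. The density of this mixture relative to ${\rm Exp}(1)$ lies in $[1/2,(1+e^\epsilon)/2]\subseteq[e^{-\epsilon},e^\epsilon]$. The unlearner is therefore $(\epsilon,0,k)$-certified in both cases. Since $\Pr(\tilde J\ge\max\{1,\epsilon\})\ge1/e$, we may take
$$\mu=\frac1{2e}\min\Big\{1,\ \frac{\Delta\max\{1,\epsilon\}}2\Big\}.$$
This completes the proof of Theorem 2. ∎

## E PROOF OF THE SHARP CONVERSION BOUNDS

Let $(P,Q)$ and $(P',Q')$ be two pairs of retrained and unlearned laws. Write $Pf=\int f\,dP$.

**Part (i).** For $0\le f\le1$, the certificates give
$$P(1-f)+P'f\ge e^{-\epsilon}\big(Q(1-f)+Q'f-2\delta\big).$$
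Equivalently, $Pf-P'f\le e^{-\epsilon}(Qf-Q'f)+\omega$. Apply this, in both orders, to the deletions of $j$ and $i$ with $f=\ell(\cdot,z_j)$. Then take expectations over $\mathcal D$. By permutation invariance, the absolute value of the expected left side is $\tau$. Averaging over $i\ne j$ proves (i).

**Part (ii).** The measure $Q\wedge e^\epsilon P$ has mass at least $1-\delta$. Let $g\in[0,1]$ be its density relative to $Q$, and define $g'$ in the same way. For any coupling $\pi$ of $Q,Q'$, set
$$\pi_0(d\theta,d\theta')=e^{-\epsilon}g(\theta)g'(\theta')\,\pi(d\theta,d\theta').$$
Its marginals are dominated by $P$ and $P'$. Since $gg'\ge g+g'-1$, its mass is at least $1-\omega$. Complete it to a coupling of $P,P'$ by pairing the remaining masses arbitrarily. This gives
$$\mathcal W_p^p(P,P')\le e^{-\epsilon}\int d(\theta,\theta')^p\,\pi(d\theta,d\theta')+\omega D^p.$$
Take the infimum over $\pi$. Every replacement pair arises, up to order, from two single deletions in a dataset of size $n+1$. This proves (ii).

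**Part (iii).** Suppose the density ratio of two laws lies in $[e^{-\epsilon},e^\epsilon]$. Bounding the convex functions $y\ln y$ and $(y-1)_+$ by their chords on this interval gives
$${\rm KL}\le\epsilon\tanh(\epsilon/2)\le\epsilon^2/2,\qquad {\rm TV}\le\tanh(\epsilon/2)\le\epsilon/2.$$

Assume $K={\rm KL}(Q\|Q')<\infty$, and put $V={\rm TV}(Q,Q')$. Choose versions of $\rho=dP/dQ$ and $\rho'=dP'/dQ'$ that lie in $[e^{-\epsilon},e^\epsilon]$ everywhere. Let $\phi,\phi'$ be densities of $Q,Q'$ relative to a common measure. Then
$${\rm KL}(P\|P')={\rm KL}(P\|Q)+\int\rho\,\phi\ln\frac\phi{\phi'}-\int\ln\rho'\,dP.$$
The first term is at most $\epsilon^2/2$. Since $\phi\ln(\phi/\phi')-\phi+\phi'\ge0$, the second is at most
$$e^\epsilon K+\int\rho\,(\phi-\phi')\le e^\epsilon K+2V\sinh\epsilon.$$
The third is at most
$${\rm KL}(Q'\|P')+2\epsilon\,{\rm TV}(P,Q')\le\epsilon^2/2+2\epsilon(\epsilon/2+V).$$
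Add these estimates and use Pinsker's inequality $2V\le\sqrt{2K}$. Apply the result to the deletions of $F$ and $F^c$. Taking expectations and using Jensen's inequality proves (iii).

**Sharpness.** Fix $x\in[0,1]$ and put $y=\min\{1,e^{-\epsilon}x+\omega\}$. We first check that random signs with means $x$ and $y$ are $(\epsilon,\delta)$-indistinguishable. Their probabilities of $-1$ are $\alpha=(1-x)/2\le1/2$ and $\alpha'=e^{-\epsilon}(\alpha-\delta)_+$. The four required inequalities follow from
$$\alpha'\le\alpha\le e^\epsilon\alpha'+\delta,\qquad \alpha-\alpha'\le(1-e^{-\epsilon})\alpha+\delta\le(e^\epsilon-1)(1-\alpha)+\delta.$$

In each example below, both algorithms apply the same function to the retained dataset $S$ and a random sign $\sigma$. The sign has mean $y$ for the learner and $x$ for the unlearner. The certificate therefore holds for every forget set.

For (i), use the uniform distribution on $[M]$ and $\ell(\theta,z)=(1-\theta_z)/2$. Output $\theta_z=\sigma$ for $z\in I(S)$ and $\theta_z=-\sigma$ otherwise. Then $\tau=y(1-1/M)^n$ and $\Delta_{\rm av}=x(1-1/M)^n\le x$. Let $M\to\infty$.

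For (ii), take points $\theta_\pm$ at distance $D$ and a distinguished record $z^\star$. Output $\theta_\sigma$ if $z^\star\in S$, and $\theta_{-\sigma}$ otherwise. Then $\Delta_p^p=xD^p$ and $\tau_p^p=yD^p$.

For (iii), use the last example with $x=\delta=0$, and choose $\mathcal P$ so that $\Pr(z^\star\in S)=1/2$ for $S\sim\mathcal P^n$. Then $\Delta_{\rm KL}=0$ and
$$\tau_{\rm KL}=\frac y2\ln\frac{1+y}{1-y}\ge y^2=(1-e^{-\epsilon})^2.$$
This completes the proof of Theorem 3. ∎
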